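# Identification and Estimation in Fuzzy Regression Discontinuity Designs with Sparse Covariate Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caetano, Caetano and Escanciano (2026) characterize the weighted averages of conditional local average treatment effects (WLATEs) that a fuzzy regression discontinuity design identifies when each covariate cell can be sampled without limit. We give the characterization for every number $k$ of units per cell. A weighting rule is identified from $k$ units if and only if it is a polynomial of degree at most $k$ that is divisible by the density-weighted first stage. Without covariate balance or strong monotonicity, four units are necessary, and among rules that do not use the outcome exactly one needs no more. For each polynomial rule we find the exact minimax rate, logarithms included, with $n$ observations in $m$ cells of known shares. The Compliance-Weighted LATE is not identified from any finite $k$. Nevertheless, under smoothness of order $s$, it can be estimated at the no-covariate rate $n^{-s/(2s+1)}$ if and only if $m=O(n/(\log n)^{1+1/s})$. Normal inference is available throughout that range, whereas the existing theory holds $m$ fixed.

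## 1 Introduction

A fuzzy regression discontinuity design (RDD) identifies an average effect for units whose treatment changes at a cutoff (Hahn et al., 2001). With covariates there is one such effect in each covariate cell. Caetano, Caetano and Escanciano (2026), henceforth CCE, show that a weighted average of these effects, a WLATE, is identified exactly when every weighted cell has a first stage and appears on both sides of the cutoff. They recommend the Compliance-Weighted LATE (CWLATE), which weights by squared first stages.

Their theorem treats the distribution within each cell as known, and their estimation theory holds the number of cells fixed. In practice cells are small. CCE's application has up to 775 cells and 4,591 observations in its narrowest window. We therefore ask (i) which WLATEs are identified from a given number of units per cell, and (ii) how many cells a sample of size $n$ can support.

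Theorem 2.1 answers the first question. With unlimited sampling it gives CCE's criterion, extended to arbitrary covariates. With $k$ units per cell it gives a necessary and sufficient algebraic condition on the weights. It also determines, up to constants, the worst-case width of the identified set when that condition fails. Each weighting rule thus has an *order*, the number of units per cell that it needs. The CWLATE has infinite order. If neither balance nor strong monotonicity is imposed, as in CCE, the lowest possible order is four.

Theorem 3.1 answers the second question. The order determines the minimax rate of every finite-order rule when cell shares are known. For the CWLATE, and every other analytic rule of order at least two, the usual RDD rate is attainable exactly up to $m\asymp n/(\log n)^{1+1/s}$ cells, whether or not the shares are known. At that threshold almost every cell has no observation inside the usual bandwidth. Uniformly consistent estimation of the CWLATE is possible exactly when $m\le n^{1+o(1)}$.

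The closest work on many cells concerns designs without a cutoff. Building on Kolesár (2013), Boot and Nibbering (2024) estimate a saturated instrumental variables estimand under weak monotonicity. They use at least two units per instrument value in each cell. Our order-four rule is an RDD relative of their estimand, and we prove the necessity of four units and the uniqueness of the rule. Zeng et al. (2024) bound the minimax risk for average treatment effects with many cells, and show that a variance-weighted effect can be estimated with $m=o(n^2)$. Within the RDD literature, Calonico et al. (2019) and Frölich and Huber (2019) use covariates of fixed dimension to estimate the unconditional LATE.

Several of our tools are borrowed. The link between $k$ draws and polynomials of degree $k$ goes back to Halmos (1946), and Davezies et al. (2021) use polynomial approximation to bound average effects in short panels. Moment-matching lower bounds follow Lepski et al. (1999) and Wu and Yang (2016). Our estimator combines a Taylor expansion around a pilot (Robins et al., 2008; Koltchinskii and Li, 2023) with the truncation of Smolyak (1963), also used by Haji-Ali et al. (2016). Cai and Yuan (2010) exploit product smoothness in a related way to estimate covariance functions. Part (a) of Theorem 2.1 is a routine extension of CCE. To our knowledge the remaining results are new. They use boundedness conditions, and for estimation smoothness of the density on each side of the cutoff, which CCE's identification theorem does not need.

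Section 2 treats identification, Section 3 treats estimation and inference, and Section 4 concludes. The appendices contain the proofs.

## 2 Identification in RDD with Sparse Cells

### 2.1 Model Setup

Unit $i$ has a binary treatment $X_i=X_i(Z_i)$ and an outcome $Y_i=Y_i(0)+\beta_iX_i$. The running variable $Z_i$ is continuously distributed, with cutoff $0$. The covariate $W_i$ takes values in a standard Borel space. The potential treatment $X_i(z)$ has one-sided limits at $0$, and $\Delta_i=X_i(0^+)-X_i(0^-)$. We write $O_i=(Y_i,X_i,Z_i)$. The following is CCE's assumption, with independence read jointly in $z$.

**Assumption 1 (RDD with Covariates).**

(i) $\mathbb E[Y_i(0)\mid Z_i=z,W_i]$ is a.s. continuous at $z=0$.

(ii) For some $\bar\epsilon>0$, $(\beta_i,\{X_i(z)\}_{|z|<\bar\epsilon})$ is independent of $Z_i$ given $W_i$.

(iii) $\beta_i$ and $Y_i(0)$ are integrable.

(iv) Given $W_i$, either $\Delta_i\ge0$ a.s. or $\Delta_i\le0$ a.s.

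For a variable $V$, let $\mu_V^\pm(w)=\mathbb E[V_i\mid Z_i=0^\pm,W_i=w]$ and $\delta_V=\mu_V^+-\mu_V^-$. The overlap set is
$$\mathcal W_0=\{w:\ \mathbb P(0<\pm Z_i<\epsilon\mid W_i=w)>0\text{ for both signs and all }\epsilon>0\}.$$
It agrees with CCE's set on the atoms of $W_i$.

### 2.2 WLATEs and Their Order

The conditional LATE is $\beta(w)=\mathbb E[\beta_i\mid W_i=w,\Delta_i\neq0]$. In a cell where nobody switches treatment, we set $\beta(w)=\mathbb E[\beta_i\mid W_i=w]$. A WLATE is a finite mean $\beta_\omega=\mathbb E[\omega(W_i)\beta(W_i)]$ with $\omega\ge0$ and $\mathbb E\,\omega(W_i)=1$.

Weights of interest usually depend on unknown features of the cell. Let $f(z\mid w)$ be the conditional density of $Z_i$, put $G_i=(1,X_i,Y_i,X_iY_i)'$, and define
$$g(z\mid w)=f(z\mid w)\,\mathbb E[G_i\mid Z_i=z,W_i=w],\qquad \theta^\pm(w)=g(0^\pm\mid w)=f^\pm\,(1,\mu_X^\pm,\mu_Y^\pm,\mu_{XY}^\pm)'.$$

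Fix $0<\underline f<\bar f\le1/4$; the last bound can be arranged by rescaling $Z_i$. Let $\Theta\subset\mathbb R^8$ consist of all $\theta=(\theta^+,\theta^-)$ such that $f^\pm\in[\underline f,\bar f]$, the $\mu^\pm$ are moments of laws on $\{0,1\}\times[0,1]$, and $|\delta_Y|\le|\delta_X|$. Either or both of the following restrictions may be added to the definition of $\Theta$:

- *Balance:* $f^+=f^-=f$.
- *Strong monotonicity:* $\delta_X\ge\underline\delta$, for a fixed $\underline\delta\in[0,1)$.

Our results hold for each version unless stated otherwise. Interiors, derivatives and polynomials refer to the linear span $\mathbb V$ of $\Theta$. The set $\Theta$ is compact and is the closure of its interior.

Fix $\tau>0$. A **rule** is a bounded measurable $\Omega:\Theta\to[0,\infty)$ that vanishes where $\delta_X=0$ and exceeds $\tau$ on some nonempty open set. Put $\Psi=\Omega\,\delta_Y/\delta_X$, with $0/0=0$, so that $|\Psi|\le\Omega$. Writing $\bar F=\mathbb E\,F(\theta(W_i))$, the WLATE of the rule is
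$$\beta_\Omega=\bar\Psi/\bar\Omega .$$

**Assumption 2 (Bounded Design).** $Y_i\in[0,1]$. On $[-1,1]$, $f(\cdot\mid w)$ exists and is at most a constant $C_g\ge1$. The limits $\theta(w)$ exist and belong to $\Theta$, and $\bar\Omega\ge\tau$.

A **$k$-tuple** is obtained by drawing a covariate value, drawing $O_1,\dots,O_k$ independently from its cell, and discarding the value. This describes covariates such as family or classroom identifiers, where further sampling yields new cells and leaves the old ones small. Let $\operatorname{wid}_k(\Omega)$ be the supremum of the difference in $\beta_\Omega$ between two structures that satisfy Assumptions 1–2 and give $k$-tuples the same law. The rule is *identified from $k$ units* if $\operatorname{wid}_k(\Omega)=0$. Its **order** is the least such $k$, or $\infty$ if there is none.

Finally, define
$$e_k(\Omega)=\max_{F\in\{\Omega,\Psi\}}\ \inf_{\deg P\le k}\ \sup_\Theta|F-P|,\qquad 
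D_V=\begin{cases}f\,\delta_V&\text{under balance},\\ f^+f^-\delta_V&\text{otherwise.}\end{cases}$$
The density-weighted discontinuities $D_X$ and $D_Y$ are polynomials in $\theta$. Their degree is $d=1$ under balance and $d=2$ otherwise.

**Theorem 2.1 (Identification of WLATEs at Every Order).**

*(a) Suppose that only Assumption 1 is imposed and that the law of $(O_i,W_i)$ is known. For a given $\omega$, $\beta_\omega$ is point identified if and only if $\omega(W_i)=0$ a.s. outside $\mathcal A=\{w\in\mathcal W_0:\delta_X(w)\ne0\}$. In that case $\beta_\omega=\mathbb E[b\,\delta_Y]/\mathbb E[b\,\delta_X]$ with $b=\omega/\delta_X$. Otherwise its identified set is $\mathbb R$.*

*(b) For every rule there is $c>0$ such that, for all $k\ge1$,*
$$c\,e_k(\Omega)\le\operatorname{wid}_k(\Omega)\le 4e_k(\Omega)/\tau .$$

*(c) A rule is identified from $k$ units if and only if $\Omega=b\,D_X$ on $\Theta$ for a polynomial $b$ of degree at most $k-d$. In that case*
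$$\beta_\Omega=\frac{\mathbb E[b\,D_Y]}{\mathbb E[b\,D_X]}.$$

For discrete covariates, part (a) is the criterion in CCE's Theorem 2.1. In their Wald representation, any function with the sign of the first stage is a valid "instrument". Part (c) says exactly which of these remain valid with $k$ units per cell. By part (b) and the Weierstrass theorem, the width for a continuous rule tends to zero as $k\to\infty$.

### 2.3 Examples

Call a rule *analytic* if $\Omega$ and $\Psi$ extend to real-analytic functions on a connected neighborhood of $\Theta$. Every rule of finite order is analytic.

**Example 2.1 (Unconditional LATE).** Under balance and strong monotonicity, the usual fuzzy RDD estimand has $\Omega=f\delta_X=D_X$. Its order is one.

**Example 2.2 (CWLATE).** Here $\Omega=\delta_X^2$ and $\Psi=\delta_X\delta_Y$, which are analytic on $\{f^\pm>0\}$. The function $\Omega$ is nonconstant and homogeneous of degree zero in $\theta$, so it is not a polynomial. The order is infinite.

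**Example 2.3 (Average and Welfare LATEs).** Let $\underline\delta>0$. The average conditional LATE has $\Omega=1$ and is analytic. CCE's welfare estimand has $\Omega=1\{\delta_Y\ge0\}$. Both have infinite order.

### 2.4 Lowest-Order Identification

CCE select the CWLATE by maximizing a correlation with the first stage. Minimizing the order gives a different answer. Call a rule *outcome-free* if it depends only on $(f^\pm,\mu_X^\pm)$.

**Theorem 2.2 (Lowest-Order Rule).** *With strong monotonicity, the lowest order is $d$, and only constant multiples of $D_X$ attain it. Without strong monotonicity, the lowest order is $2d$, and the only outcome-free rules attaining it are constant multiples of $D_X^2$.*

**Table 1: Lowest-order rules**

| Balance | Strong monotonicity | Rule | Order | Cells allowed |
|---|---|---|---|---|
| yes | yes | $f\delta_X$ | 1 | any $m$ |
| no | yes | $f^+f^-\delta_X$ | 2 | $m=o(n^2)$ |
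| yes | no | $(f\delta_X)^2$ | 2 | $m=o(n^2)$ |
| no | no | $(f^+f^-\delta_X)^2$ | 4 | $m=o(n^{4/3})$ |

*Note:* The last column is the exact condition for uniformly consistent estimation with known cell shares, from Theorem 3.1(b).

The last row corresponds to CCE's setting. Let $E_h$ be the event that $Z_1,Z_3\in(0,h)$ and $Z_2,Z_4\in(-h,0)$ in a 4-tuple. The estimand in that row is
$$\lim_{h\downarrow0}\frac{\mathbb E[(X_1-X_2)(Y_3-Y_4)\mid E_h]}{\mathbb E[(X_1-X_2)(X_3-X_4)\mid E_h]}.$$
It equals the CWLATE whenever $f^+f^-$ does not vary across cells.

## 3 Estimation of WLATEs with Many Cells

We now observe $n$ i.i.d. copies of $(O_i,W_i)$, as in CCE. Fix $s>0$ and $\kappa\ge1$, and let $p=\lceil s\rceil-1$.

**Assumption 3 (Cells and Smoothness).** $W_i\in\{1,\dots,m\}$, with shares $1/(\kappa m)\le\pi_j\le\kappa/m$. On each of $[-1,0)$ and $(0,1]$, the coordinates of $g(\cdot\mid j)$ have $p$ derivatives bounded by $C_g$. The $p$th derivative is Hölder with exponent $s-p$ and constant $C_g$.

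No smoothness across cells is assumed. Let $\mathcal R_{n,m}=\inf_{\hat\beta}\sup\mathbb E|\hat\beta-\beta_\Omega|$, where the supremum is over structures satisfying Assumptions 1–3. Let $\mathcal R^\circ_{n,m}\le\mathcal R_{n,m}$ be the same risk when the estimator may use the shares $\pi_j$. Write
$$\rho=\frac{s}{2s+1},\qquad\lambda=\frac nm,\qquad N_k=n\min(1,\lambda)^{k-1}.$$
The optimal rate without covariates is $n^{-\rho}$ (Stone, 1980).

**Theorem 3.1 (Minimax Estimation of WLATEs).**

*(a) For the CWLATE, and every other analytic rule of order at least two,*
$$\mathcal R_{n,m_n}\asymp n^{-\rho}\quad\Longleftrightarrow\quad m_n=O\!\left(\frac{n}{(\log n)^{1+1/s}}\right).$$

*(b) For a rule of finite order $k$, uniformly in $n$ and $m$,*
$$\mathcal R^\circ_{n,m}\asymp r_k:=\min\left\{1,\ n^{-\rho}\Big(1+\frac mn\log^{1+1/s}(e+N_k)\Big)^{(k-1)\rho}\right\}.$$

*(c) For the CWLATE, and every other continuous rule of infinite order,*
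$$\mathcal R_{n,m_n}\to0\quad\Longleftrightarrow\quad\limsup_n\frac{\log m_n}{\log n}\le1.$$

*Parts (a) and (c) also hold for $\mathcal R^\circ$.*

If the shares are unknown and $m\ge n$, the rate in (b) is still attained for the WLATE that weights cell $j$ by $\pi_j^k\,\Omega(\theta(j))$. See the end of Appendix B.2.

**Corollary 3.2.** *Impose neither balance nor strong monotonicity, and let $n^{5/4}\le m_n=o(n^{4/3})$. A continuous outcome-free rule has $\mathcal R^\circ_{n,m_n}\to0$ if and only if it is a constant multiple of $(f^+f^-\delta_X)^2$.*

**Multiscale estimator.** Near the threshold in (a), few cells contain two observations very close to the cutoff. The estimator therefore multiplies narrow-window terms only by wide-window terms.

Let $K$ be bounded and supported on $[0,1]$, with $\int K=1$ and $\int u^rK(u)\,du=0$ for $1\le r\le p$. Let $\phi_h(O_i)$ be the orthogonal projection on $\mathbb V$ of
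$$h^{-1}\big(K(Z_i/h)G_i',\,K(-Z_i/h)G_i'\big)',$$
and use orthonormal coordinates on $\mathbb V$. Given an integer $T$, put $h_l=2^{-l}T^{-1/(2s+1)}$. For each $F\in\{\Omega,\Psi\}$ and each cell $j$, proceed as follows.

1. Average $\phi_{h_0}$ over the first $T$ units of the cell. Let the pilot $\tilde\theta_j$ be a point of $\Theta$ nearest to this average.
2. Put $\psi_0=\phi_{h_0}-\tilde\theta_j$ and $\psi_l=\phi_{h_l}-\phi_{h_{l-1}}$ for $l\ge1$. Consider a monomial $P=\prod_{a=1}^r(\theta(j)-\tilde\theta_j)_{c_a}$. Form $r$ disjoint blocks of size $\lfloor T/r\rfloor$ from the next $T$ units, and let $\xi_{a,l}$ be the average of coordinate $c_a$ of $\psi_l$ over block $a$. Estimate $P$ by
$$\hat P=\sum_{l_1+\dots+l_r\le J_r}\ \prod_{a=1}^r\xi_{a,l_a}.\tag{1}$$
3. In the Taylor polynomial of $F$ of degree $\bar r$ at $\tilde\theta_j$, replace each monomial by (1). Call the result $\hat F_j$, and its degree-$r$ part $\hat F_{j,r}$.

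With cell counts $n_j$ and $\hat\pi_j=n_j/n$, set $\hat F=\sum_j\hat\pi_j\hat F_j$. The estimator is $\hat\beta=\hat\Psi/\max(\hat\Omega,\tau/2)$, truncated to $[-2,2]$. It is set to zero if some $n_j<2T$. The rate in part (a) is attained with $m_*=m$, a small constant $\eta\in(0,1]$, and
$$T=\Big\lfloor\frac{\lambda}{4\kappa}\Big\rfloor,\quad L=3\log_2n,\quad\bar r=\Big\lceil\frac{(4s+2)\log n}{\log L}\Big\rceil,\quad J_r=\Big\lfloor\frac{\log_2\big(m_*(\eta^2L)^{r-1}\big)}{2s+1}\Big\rfloor.\tag{2}$$

### Inference with many cells

For inference we undersmooth the linear term. Replace $\hat F_{j,1}$ by $\nabla F(\tilde\theta_j)'(\bar\phi_j-\tilde\theta_j)$, where $\bar\phi_j$ averages $\phi_h$ over the $n_j-T$ non-pilot units of cell $j$. For each such unit, let
$$\hat\zeta_i=\frac{\hat\pi_j}{n_j-T}\,\big(\nabla\Psi(\tilde\theta_j)-\hat\beta\,\nabla\Omega(\tilde\theta_j)\big)'\phi_h(O_i),\qquad\text{and put}\qquad\hat\sigma^2=\hat\Omega^{-2}\sum_i\hat\zeta_i^2 .$$

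**Theorem 3.3 (Inference up to the Threshold).** *Let the rule be analytic and outcome-free, as the CWLATE is. Suppose $m_n=O(n/(\log n)^{1+1/s})$, $nh\to\infty$ and $nh^{2s+1}\to0$. Take any sequence of structures satisfying Assumptions 1–3 with $\operatorname{Var}(Y_i\mid X_i,Z_i,W_i)$ bounded away from zero on $|Z_i|\le1$. Then $(\hat\beta-\beta_\Omega)/\hat\sigma\to_dN(0,1)$.*

## 4 Conclusions

The WLATEs identified in a fuzzy RDD are ranked by the number of units per cell they require. With known shares, a finite order determines the minimax rate. The CWLATE has infinite order, yet it keeps the usual RDD rate precisely when cells contain at least a constant multiple of $(\log n)^{1+1/s}$ units on average. When cells are much sparser, the rules in Table 1 remain estimable after the CWLATE no longer is.

We have not determined the exact rate for the CWLATE between the thresholds in Theorem 3.1(a) and (c). The estimator also uses $s$ and $\kappa$, and it has not been tuned for finite samples.

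## Appendix A: Identification Proofs

Constants $c,C>0$ may change between lines. They may depend on the rule, the kernel and the constants in the assumptions, but not on $n$ or $m$. We write $[x]$ for the point mass at $x$.

**Lemma A.1.** *Take a law of $(O,W)$ with $Z$ continuous and $Y$ integrable, whose regressions of $X$ and $Y$ on $(Z,W)$ have one-sided limits at $0$. Let $\tilde\beta(W)$ be integrable, with $\delta_Y=\tilde\beta\delta_X$ on $\mathcal W_0$. Then the law is generated by a structure that satisfies Assumption 1 and has $\beta_i=\tilde\beta(W_i)$.*

*Proof.* Let $U$ be uniform on $[0,1]$ and independent of $(Z,W)$. Put $X(z)=1\{U\le\mathbb E[X\mid Z=z,W]\}$ and $X=X(Z)$. Draw $Y$ from its given conditional law given $(X,Z,W)$, and set $Y(0)=Y-\tilde\beta(W)X$. The limits $X(0^\pm)$ exist a.s., and (ii)–(iv) hold.

On $\mathcal W_0$, the regression of $Y(0)$ jumps by $\delta_Y-\tilde\beta\delta_X=0$. Off $\mathcal W_0$, an interval adjacent to $0$ has conditional probability zero, and we redefine the regression there to remove the jump. This gives (i). ∎

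We use the following cell laws. Given $g:[-1,1]\to\mathbb R^4$, let the events $(X,Y)=(1,1),(1,0),(0,1),(0,0)$ have sub-densities in $z$ equal to
$$g_4,\qquad g_2-g_4,\qquad g_3-g_4,\qquad g_1-g_2-g_3+g_4.\tag{3}$$
Put the remaining mass on $X=Y=0$, with $Z$ uniform on $[2,3]$. For $\theta\in\Theta$, let $Q_\theta$ be the law with $g(z)=\theta^\pm$ for $0<\pm z\le1$. Its feature vector is $\theta$, and $\theta\mapsto Q_\theta$ is affine. By Lemma A.1, cell laws of the form (3) with features in $\Theta$ are compatible with Assumption 1.

For probability measures $\nu_\pm$ and $\Pi$ on $\Theta$, write
$$\nu=\nu_+-\nu_-,\qquad\operatorname{sep}(\nu)=\Big|\int\Omega\,d\nu\Big|+\Big|\int\Psi\,d\nu\Big|,\qquad\beta(\Pi)=\frac{\int\Psi\,d\Pi}{\int\Omega\,d\Pi}.$$

**Lemma A.2.** *There are $t\in(0,1)$, $\tau'>\tau$ and $c>0$ with the following property. For any $\nu_\pm$ there is $\theta_*\in\Theta$ such that $\Pi_\pm=(1-t)[\theta_*]+t\nu_\pm$ satisfy $\int\Omega\,d\Pi_\pm\ge\tau'$ and $|\beta(\Pi_+)-\beta(\Pi_-)|\ge c\operatorname{sep}(\nu)$.*

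*Proof.* Fix two points at which $\Omega>\tau$ and $\delta_Y/\delta_X$ takes different values. If $t$ is small, the first claim holds with either point as $\theta_*$. The two resulting values $b_1,b_2\in[-1,1]$ of $\beta(\Pi_-)$ then differ by at least a positive constant, uniformly in $\nu_-$. Moreover,
$$\beta(\Pi_+)-\beta(\Pi_-)=\frac{t\int(\Psi-\beta(\Pi_-)\Omega)\,d\nu}{\int\Omega\,d\Pi_+}.$$
Since $\max_{a=1,2}|u-b_av|\ge c(|u|+|v|)$ for all real $u,v$, one of the two points works. ∎

**Proof of Theorem 2.1.**

**(a)** For $z$ near $0$, Assumption 1(ii) gives the versions
$$\mathbb E[X\mid z,w]=\mathbb E[X(z)\mid w],\qquad \mathbb E[Y\mid z,w]=\mathbb E[Y(0)\mid z,w]+\mathbb E[\beta_iX(z)\mid w].$$
By (i) and dominated convergence, $\delta_X(w)=\mathbb E[\Delta_i\mid w]$ and $\delta_Y(w)=\mathbb E[\beta_i\Delta_i\mid w]$. By (iv), $\delta_Y=\beta\delta_X$.

On $\mathcal W_0$, $\mu_V^\pm(w)=\lim_{\epsilon\downarrow0}\mathbb E[V\mid0<\pm Z<\epsilon,W=w]$ is determined by the observed law. Hence $\beta=\delta_Y/\delta_X$ is identified on $\mathcal A$. This gives sufficiency and the Wald formula.

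Conversely, apply Lemma A.1 with $\tilde\beta=\beta+u1_{\mathcal A^c}$, for any $u\in\mathbb R$. The observed law is unchanged, and $\beta_\omega$ moves by $u\,\mathbb E[\omega1_{\mathcal A^c}]$.

**(b)** *Upper bound.* Define $\phi_h$ as in Section 3, with $K=1_{[0,1]}$. In a $k$-tuple, for $r\le k$, bounded convergence gives
$$\mathbb E\prod_{a\le r}\phi_h(O_a)_{c_a}\to\mathbb E\prod_{a\le r}\theta(W)_{c_a}\quad\text{as }h\downarrow0.$$
So $\bar P$ is identified for every polynomial $P$ of degree at most $k$. Two observationally equivalent structures therefore differ by at most $2e_k$ in each of $\bar\Omega$ and $\bar\Psi$. Since $\bar\Omega\ge\tau$ and $|\beta_\Omega|\le1$, their WLATEs differ by at most $4e_k/\tau$.

*Lower bound.* Suppose $e_k>0$, and let $F$ attain the maximum in its definition. Equip the finitely supported signed measures on $\Theta$ with the $\ell^1$ norm. Let $e$ be the norm of $\sigma\mapsto\int F\,d\sigma$ on the subspace that annihilates all polynomials of degree at most $k$. By Hahn–Banach, this functional extends to integration against a function $\tilde F$ with $\sup|\tilde F|=e$. The function $F-\tilde F$ integrates to zero on the common kernel of finitely many monomials, so it is a linear combination of them. Thus $e\ge e_k$.

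Pick $\sigma$ of norm one in the subspace with $\int F\,d\sigma\ge e_k/2$. It has total mass zero, so $2\sigma=\nu_+-\nu_-$ for finitely supported probability measures $\nu_\pm$. They satisfy
$$\int P\,d\nu=0\quad(\deg P\le k),\qquad\operatorname{sep}(\nu)\ge e_k.\tag{4}$$
Let $W$ have law $\Pi_\pm$ from Lemma A.2, with cell law $Q_\theta$ at $W=\theta$. Since $Q_\theta^{\otimes k}$ is a polynomial of degree at most $k$ in $\theta$, the two structures give $k$-tuples the same law. Their WLATEs differ by at least $c\,e_k$.

**(c)** By (b), identification is equivalent to $\Omega$ and $\Psi$ being polynomials of degree at most $k$ on $\Theta$. If they are, then $\Psi D_X=\Omega D_Y$ on an open set, and hence identically.

Write $x^\pm=f^\pm\mu_X^\pm$. The polynomial $D_X$ is $x^+-x^-$ under balance and $f^-x^+-f^+x^-$ otherwise. It is irreducible and does not divide $D_Y$, so it divides $\Omega$. Conversely, $\Omega=bD_X$ implies $\Psi=bD_Y$ on $\Theta$. ∎

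**Proof of Theorem 2.2.** A finite-order rule is $\Omega=bD_X$ with $b\neq0$, and its order is $d+\deg b$. Under strong monotonicity $D_X\ge0$, which gives the first claim.

Now drop strong monotonicity. Consider a point $(f^+u,f^-u)\in\Theta$, where $u=(1,\mu_X,\mu_Y,\mu_{XY})'$ comes from a law that charges all four points of $\{0,1\}^2$. Small changes in $x^+$ stay in $\Theta$ and give $D_X$ either sign. Since $bD_X\ge0$, $b$ vanishes at every such point, so $\deg b\ge1$. Without balance these points affinely span $\mathbb R^8$, so $\deg b\ge2$. In both cases the order is at least $2d$, and multiples of $D_X^2$ attain it.

If the rule is outcome-free, $b$ is a polynomial in $(f^\pm,x^\pm)$ alone. Division in the variable $x^+$ gives $(f^-)^vb=qD_X+q_0$, for some integer $v\ge0$ and polynomials $q,q_0$, with $q_0$ free of $x^+$. By the previous paragraph, $q_0$ vanishes on an open set, so $q_0=0$. Irreducibility implies that $D_X$ divides $b$. At order $2d$ the quotient is constant. ∎

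## Appendix B: Asymptotic Theory

### B.1 Estimating a Monomial

Write $\theta_j=\theta(j)$ and $\varepsilon=T^{-\rho}$, so that $h_0^s=(Th_0)^{-1/2}=\varepsilon$. For $h,h'\le1$, Assumptions 2–3 give, in cell $j$,
$$\|\phi_h\|\le Ch^{-1}1\{|Z|\le h\},\qquad\|\mathbb E\phi_h-\theta_j\|\le Ch^s,\qquad\mathbb E\|\phi_h\|\|\phi_{h'}\|\le\frac{C}{\max(h,h')}.\tag{5}$$
Bounding row sums shows that, for a symmetric matrix $\Sigma$ and positive numbers $v_l$,
$$|\Sigma_{ll'}|\le\sqrt{v_lv_{l'}}\,2^{-|l-l'|/2}\ \text{ for all }l,l'\quad\Longrightarrow\quad\Sigma\preceq6\operatorname{diag}(v_l).\tag{6}$$
For a vector $l$ of nonnegative integers, $|l|$ denotes the sum of its entries.

**Lemma B.1.** *Let $1\le r\le\min(T,L)$, $0\le J\le L$ and $\Lambda\ge\max(\sqrt L,3/s)$. Let $\tilde\theta_j$ be fixed, with $\|\tilde\theta_j-\theta_j\|\le A\varepsilon\sqrt L$. Then (1), with $J_r=J$, satisfies*
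$$|\mathbb E\hat P-P|\le C^r\varepsilon^r\Lambda^{r-1}e^{J/\Lambda}2^{-Js},\qquad\operatorname{Var}\hat P\le C^r\varepsilon^{2r}L^{r-1}2^J.$$
*The constant $C$ may depend on $A$, but not on $r,J,L,T$ or $\Lambda$.*

*Proof.* Put $d_{a,l}=\mathbb E\xi_{a,l}$. By (5),
$$\sum_{l\ge0}d_{a,l}=(\theta_j-\tilde\theta_j)_{c_a},\qquad|d_{a,0}|\le C\varepsilon\sqrt L,\qquad|d_{a,l}|\le C\varepsilon2^{-ls}\quad(l\ge1).$$

*Bias.* The blocks are independent, so $P-\mathbb E\hat P=\sum_{|l|>J}\prod_ad_{a,l_a}$. There are $\binom ru\binom{v-1}{u-1}$ vectors with $|l|=v\ge1$ and exactly $u$ nonzero entries. Also
$$\binom{v-1}{u-1}\le \frac{v^{u-1}}{(u-1)!}\le\Lambda^{u-1}e^{v/\Lambda}.$$
Using $\sqrt L\le\Lambda$ for the zero entries, we obtain
$$\sum_{|l|=v}\prod_a|d_{a,l_a}|\le(2C\varepsilon)^r\Lambda^{r-1}\big(e^{1/\Lambda}2^{-s}\big)^v.$$
Since $e^{1/\Lambda}2^{-s}\le e^{s/3}2^{-s}<1$, summing over $v>J$ gives the bias bound.

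*Variance.* By (5), $|\operatorname{Cov}(\xi_{a,l},\xi_{a,l'})|\le Cr\varepsilon^22^{\min(l,l')}$. By (6), each block has covariance matrix at most $Cr\varepsilon^2\operatorname{diag}(2^l)$.

Substitute $\xi=d+(\xi-d)$ in (1). Then $\hat P-\mathbb E\hat P$ is a sum of uncorrelated terms
$$\sum_{l_I}c(l_I)\prod_{a\in I}(\xi_{a,l_a}-d_{a,l_a}),\qquad\emptyset\ne I\subseteq\{1,\dots,r\}.$$
If $I$ has $u$ elements, then $|c(l_I)|\le(C\varepsilon\sqrt L)^{r-u}1\{|l_I|\le J\}$. The covariance matrix of the products is the Kronecker product of the block covariances. The term therefore has variance at most
$$(C\varepsilon^2L)^{r-u}(Cr\varepsilon^2)^u\sum_{|l_I|\le J}2^{|l_I|}\ \le\ C^r\varepsilon^{2r}L^{r-u}\,r^u\,2^{J+1}\frac{(2L)^{u-1}}{(u-1)!}.$$
Use $r^u/(u-1)!\le re^r$, and sum over the fewer than $2^r$ sets $I$. ∎

Let $F$ be analytic near $\Theta$. By compactness, its degree-$r$ Taylor coefficients at any point of $\Theta$ have absolute sum at most $C^r$. Its Taylor series at those points represent it within a common radius. For a polynomial $F$, the same holds at the point $0$.

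Take $\Lambda=\eta L$ and $J_r$ from (2), with $m_*\ge1$. Whenever the conditions of Lemma B.1 hold, substitution gives
$$|\operatorname{bias}\hat F_{j,r}|+m_*^{-1/2}\operatorname{sd}\hat F_{j,r}\le C^re^{1/\eta}(m_*T)^{-\rho}\big(\eta^{1-2\rho}\gamma\big)^{r-1},\qquad\gamma=\Big(\frac{L^{1+1/s}}{T}\Big)^{\rho}.\tag{7}$$
Here the bias is relative to the degree-$r$ Taylor term, and $C$ does not depend on $\eta$.

### B.2 Upper Bounds

The loss is at most $\min\{3,\ C|\hat\Omega-\bar\Omega|+C|\hat\Psi-\bar\Psi|\}$. It therefore suffices to estimate $\bar F$ for $F\in\{\Omega,\Psi\}$. We may assume that $n$ is large.

**Large cells: $\lambda\ge16\kappa\log n$.** Take $T$ and $L$ from (2), and $m_*=m$. Let $\mathcal E$ be the event that, for all $j$,
$$n\pi_j/2\le n_j\le2n\pi_j,\qquad\|\tilde\theta_j-\theta_j\|\le A\varepsilon\sqrt L.$$
For a large constant $A$, $\mathbb P(\mathcal E^c)\le C/n$. The counts are controlled by Chernoff's bound. By (5) and Bernstein's inequality, each pilot average is within $C(\varepsilon\sqrt L+\varepsilon^2L)$ of $\theta_j$, except with probability $n^{-2}$. Moving to a nearest point of $\Theta$ at most doubles this error. This suffices if $\varepsilon\sqrt L\le1$, and otherwise the boundedness of $\Theta$ suffices.

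Condition on the cell labels and the pilot units. On $\mathcal E$ the $\hat F_j$ are independent, and $\sum_j\hat\pi_j^2\le2\kappa/m$. Apply (7) to each degree and use $mT\asymp n$. The conditional mean of $|\hat F-\sum_j\hat\pi_jF(\theta_j)|$ is then at most
$$e^{1/\eta}n^{-\rho}\sum_{r=1}^{\bar r}C^r\big(\eta^{1-2\rho}\gamma\big)^{r-1}\tag{8}$$
plus the largest Taylor remainder. In addition, $\mathbb E|\sum_j\hat\pi_jF(\theta_j)-\bar F|\le Cn^{-1/2}$.

*Sufficiency in Theorem 3.1(a).* The cells are eventually large, and $\gamma$ is bounded. Choose $\eta$ so that $C\eta^{1-2\rho}\gamma\le1/2$. For large $n$, we have $\eta L\ge\max(\sqrt L,3/s)$, $\bar r\le\min(T,L)$ and
$$0\le J_r\le\frac{(4s+3)\log_2n}{2s+1}\le L\qquad(r\le\bar r).$$
So Lemma B.1 applies, and (8) is $O(n^{-\rho})$. Since $\varepsilon\sqrt L=\gamma L^{-1/(4s+2)}\to0$, the Taylor remainder is at most $(CL^{-1/(4s+2)})^{\bar r+1}\le n^{-1+o(1)}$. The risk is thus $O(n^{-\rho})$.

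*Polynomials of degree $k$.* Take $\bar r=k$ and $\eta=1$. Lemma B.1 again applies for large $n$, there is no remainder, and (8) is at most $Cn^{-\rho}(1+\gamma)^{k-1}$. This gives the upper bound in Theorem 3.1(b) for large cells, without using the shares.

**Small cells: $\lambda<16\kappa\log n$.** Let $F$ be a polynomial of degree at most $k$. Since $r_k\ge\min(1,N_k^{-\rho})$, we may assume that $N_k$ is large. Omit the pilot, and set
$$\tilde\theta_j=0,\quad T=\max\{k,\lfloor\lambda/4\kappa\rfloor\},\quad m_*=m\min(1,\lambda)^k,\quad L=3\log_2N_k,\quad\eta=1,\quad\bar r=k.$$
Then $1\le m_*\le N_k$, $m_*T\asymp N_k$ and $T\le CL$. In particular $\varepsilon\sqrt L\ge c$, so Lemma B.1 and (7) apply.

We have $p_j:=\mathbb P(n_j\ge T)\ge c\min(1,\lambda)^k$. For $\lambda\ge8\kappa k$ this follows from Chebyshev's inequality. For smaller $\lambda$, $T$ is bounded and $\mathbb P(n_j=T)\ge c\lambda^T$, with $T=k$ if $\lambda\le1$. Estimate $\bar F$ by $\sum_ju_j\hat F_j$, where $u_j=\pi_j1\{n_j\ge T\}/p_j$. Then $\mathbb Eu_j=\pi_j$ and $\sum_j\mathbb Eu_j^2\le C/m_*$.

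View the units of each cell as the first terms of an infinite i.i.d. sequence, so that the $\hat F_j$ are independent of the counts. Nondecreasing functions of distinct multinomial counts have nonpositive covariance (Joag-Dev and Proschan, 1983). Splitting the cells by the sign of $\mathbb E\hat F_j$ gives
$$\operatorname{Var}\sum_ju_j\hat F_j\le\sum_j\mathbb Eu_j^2\,\big\{\operatorname{Var}\hat F_j+2(\mathbb E\hat F_j)^2\big\}.\tag{9}$$
By (7) and (9), the root mean squared error is at most $CN_k^{-\rho}(1+\gamma)^{k-1}+Cm_*^{-1/2}$. The last term is at most $C(L/N_k)^{1/2}\le CN_k^{-\rho}$. Since $T\asymp\max(1,\lambda)$, this completes the upper bound in Theorem 3.1(b).

**Unknown shares.** For a fixed integer $r\ge1$, put $u_{j,r}=m^{r-1}\binom{n_j}r/\binom nr$. Binomial factorial moments give
$$\mathbb Eu_{j,r}=m^{-1}(m\pi_j)^r,\qquad\sum_j\mathbb Eu_{j,r}^2\le C_rm^{-1}(1+\lambda^{-r}).\tag{10}$$

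*Sufficiency in Theorem 3.1(c).* If $\Omega$ is continuous, so is $\Psi$, because $|\Psi|\le\Omega$ and $\Omega$ vanishes where $\delta_X=0$. Fix $\epsilon_0\in(0,1)$ and a polynomial $F^*$, of some degree $k\ge1$, within $\epsilon_0$ of $F$ on $\Theta$. If $m\le\sqrt n$, the large-cell estimator is uniformly consistent for $\overline{F^*}$.

If $m>\sqrt n$, form $\hat F^*_j$ with $T=k$ and $\tilde\theta_j=0$. Use a fixed truncation level large enough that the bias is at most $\epsilon_0$. These estimates are bounded. By the Weierstrass theorem applied to $a^{1-k}$, there are $q_k,\dots,q_{k'}$ with $|\sum_{r=k}^{k'}q_ra^r-a|\le\epsilon_0$ on $[1/\kappa,\kappa]$.

The estimator $\sum_rq_r\sum_ju_{j,r}\hat F^*_j$ has mean within $C\epsilon_0$ of $\bar F$, where $C$ does not depend on $\epsilon_0$. By (9) and (10), its variance is $O(m^{-1}+m^{k'-1}/n^{k'})$. This tends to zero when $m\le n^{1+o(1)}$. Hence $\limsup\mathcal R_{n,m_n}\le C\epsilon_0$ for every $\epsilon_0$.

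For $m\ge n$, the small-cell proof also goes through with $u_{j,k}$ in place of $u_j$, by (10), and with $\tau\kappa^{1-k}$ in place of $\tau$. This proves the remark following Theorem 3.1.

### B.3 Lower Bounds

Throughout, $\pi_j=1/m$. For an interior point $\theta_0$ of $\Theta$, let $Q_0=Q_{\theta_0}$ and $\chi_Q=dQ/dQ_0-1$. All the sub-densities (3) of $Q_0$ are positive, and its remaining mass is at least $1/2$. Call a law of the form (3) *admissible* if it obeys the bounds on $g$ in Assumptions 2–3 and has features in $\Theta$. The functions $\chi_Q$ are uniformly bounded over admissible $Q$. For priors on admissible laws, $\operatorname{sep}$ is computed from their features.

**Lemma B.2.** *Let $\nu_\pm$ be priors on admissible laws, and let $M_r=\int\chi_Q^{\otimes r}\,d\nu(Q)\in L^2(Q_0^{\otimes r})$. There are $c,C_1>0$ such that $\mathcal R^\circ_{n,m}\ge c\operatorname{sep}(\nu)$ whenever*
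$$m\sum_{r\ge1}\frac{\lambda^r\|M_r\|^2}{r!}\le\frac14\qquad\text{and}\qquad\operatorname{sep}(\nu)\ge \frac{C_1}{\sqrt m}.\tag{11}$$

*Proof.* Apply Lemma A.2 to $(\nu_\pm+[Q_0])/2$, representing $\theta_*$ by $Q_{\theta_*}$. Draw the $m$ cell laws independently from the resulting $\Pi_\pm$.

Consider a cell with $v$ observations. Its two mixture densities with respect to $Q_0^{\otimes v}$ are at least $t/2$. They differ by $(t/2)\int\prod_{i\le v}(1+\chi_Q(O_i))\,d\nu$. When the product is expanded, terms involving different sets of observations are orthogonal. The squared Hellinger distance $\int(\sqrt{p_+}-\sqrt{p_-})^2$ between the two densities is therefore at most $\frac14\sum_{r\ge1}\binom vr\|M_r\|^2$.

The labels have the same law under both priors, the cells are independent given the labels, and $\mathbb E\binom{n_j}r\le\lambda^r/r!$. By subadditivity, the squared Hellinger distance for the full sample is at most $1/16$. The total variation distance is thus at most $1/4$.

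Let $\Gamma=|\beta(\Pi_+)-\beta(\Pi_-)|\ge c\operatorname{sep}(\nu)$. By Chebyshev's inequality, under either prior, $\bar\Omega$ and $\bar\Psi$ are within $C/\sqrt m$ of their means with probability at least $7/8$. Recall that $\operatorname{sep}(\nu)$ is bounded. If $C_1$ is large, this event therefore implies $\bar\Omega\ge\tau$ and $|\beta_\Omega-\beta(\Pi_\pm)|\le\Gamma/4$.

Given an estimator, select the prior whose $\beta(\Pi_\pm)$ is closer to it. The two error probabilities sum to at least $3/4$. So under one prior, with probability at least $1/4$, the structure satisfies Assumptions 1–3 and the estimation error is at least $\Gamma/4$. The maximal risk is at least $\Gamma/16$. ∎

**Proposition B.3.** *Let the rule be continuous, with order at least $k$.*

*(i) $\mathcal R^\circ_{n,m}\ge cn^{-\rho}$.*

*(ii) For each $N_0$, $\mathcal R^\circ_{n,m}$ is bounded away from zero on $\{N_k\le N_0\}$.*

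*(iii) If the rule is analytic, then $\mathcal R^\circ_{n,m}\ge c\,r_k$.*

*Proof.* Fix a smooth $\varphi$ on $[0,\infty)$ with $\varphi=1$ on $[0,1/2]$, $\varphi=0$ on $[1,\infty)$ and $\int\varphi=0$. For a fixed $v=(v^+,v^-)\in\mathbb V$, we use laws (3) with
$$g(z)=\theta_0^\pm+v^\pm S(|z|)\quad(0<\pm z\le1),\qquad S(z)=\alpha\sum_{l=0}^Ja_lh_l^s\varphi(z/h_l).\tag{12}$$
Here $|a_l|\le1$ and $h_l=2^{-l}h_0$, with $h_0\le1$ chosen below.

We have $|S|\le C\alpha h_0^s$. The derivatives of the $l$th summand vanish outside $(h_l/2,h_l)$, and these intervals are disjoint. Hence $|S^{(r)}(z)|\le C\alpha z^{s-r}$ for $1\le r\le p+1$. Integrating the bound for $r=p+1$ shows that $S^{(p)}$ is $(s-p)$-Hölder with constant $C\alpha$. So (12) is admissible for a small constant $\alpha$, whatever $J$ is. Its features are $\theta_0+vS(0)$. Also $\chi_Q=S(|Z|)\chi_0$ for a fixed bounded function $\chi_0$, which gives
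$$\|\chi_Q\|^2\le C\alpha^2h_0^{2s+1}.\tag{13}$$

**(i)** Choose $\theta_0$ with $\Omega(\theta_0)>\tau$, and let $v$ be the direction of the coordinate $f^+\mu_Y^+$. Give all cells the law $Q_0$, or give all cells the law (12) with $J=0$, $a_0=1$ and $h_0=n^{-1/(2s+1)}$. For small $\alpha$ both structures satisfy the assumptions. By (13), the Kullback–Leibler divergence between the samples is at most $C\alpha^2$. The WLATEs differ by at least $c\alpha n^{-\rho}$. Le Cam's two-point bound gives the claim.

**(ii)** By (i), we may assume that $n$ exceeds $N_0$ and any other given constant. Then $k\ge2$, $m>n$ and $m\lambda^k=N_k\le N_0$. Since $e_{k-1}>0$, (4) supplies priors on the laws $Q_\theta$ with $\operatorname{sep}(\nu)>0$ and $M_r=0$ for $r<k$. They also satisfy $\|M_r\|^2\le C^r$.

Replace $\nu_\pm$ by $\alpha\nu_\pm+(1-\alpha)[Q_0]$. The first expression in (11) is then at most $C\alpha^2N_0$. Take $\alpha$ small, then $n$ large, and apply Lemma B.2.

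**(iii)** By (i) and (ii), we may assume that $k\ge2$, that $N_k$ is large, and that $\lambda\le\log^{1+1/s}(e+N_k)$. Then $m_*=m\min(1,\lambda)^k$ satisfies
$$N_k/\log^{1+1/s}(e+N_k)\le m_*\le N_k.\tag{14}$$
Some $F\in\{\Omega,\Psi\}$ is not a polynomial of degree below $k$. By analyticity, we can choose an interior $\theta_0$ and a direction $v$ with $\partial_v^kF(\theta_0)\neq0$.

*Scales.* Put
$$J=\Big\lfloor\frac{\log_2m_*}{(2s+1)(k+1)}\Big\rfloor,\qquad y=2^{-J(2s+1)},\qquad B=\binom{J+k-1}{k-1}\asymp\log^{k-1}N_k .$$
Define $x$ and $h_0$ by $mx^kyB=1$ and $x=\lambda h_0^{2s+1}$. Both $m$ and $m\lambda^k$ are at least $m_*\ge y^{-(k+1)}$. It follows that
$$x\le y,\qquad h_0\le2^{-J}.\tag{15}$$

*Priors.* In (12), let $a_l=\cos(lU_1+U_2)$. Under $\nu_\pm$, the pair $(U_1,U_2)$ has density $(2\pi)^{-2}\{1\pm\cos(JU_1+kU_2)\}$ on $[0,2\pi]^2$. Writing the cosines as complex exponentials gives
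$$\int a_{l_1}\cdots a_{l_r}\,d\nu=\begin{cases}0,&r<k,\\2^{1-k}\,1\{l_1+\dots+l_k=J\},&r=k.\end{cases}\tag{16}$$
Exactly $B$ index vectors satisfy $l_1+\dots+l_k=J$.

*Distance.* By (16), $M_r=0$ for $r<k$. The functions $\chi_0\varphi(|Z|/h_l)$ have inner products bounded in absolute value by $C\min(h_l,h_{l'})$. By (6), their Gram matrix is at most $C\operatorname{diag}(h_l)$. Therefore
$$m\lambda^k\|M_k\|^2\le C\alpha^{2k}m\lambda^k\sum_{|l|=J}\prod_{a=1}^kh_{l_a}^{2s+1}=C\alpha^{2k}mx^kyB=C\alpha^{2k}.$$
By (13) and (15), the terms with $r>k$ in (11) sum to at most $C\alpha^2mx^{k+1}\le C\alpha^2$. So the first condition in (11) holds for a small fixed $\alpha$.

*Separation.* Expand $F(\theta_0+vS(0))$ to order $k$ and use (16):
$$\int F\,d\nu=\frac{\partial_v^kF(\theta_0)}{k!}\,2^{1-k}\alpha^kh_0^{sk}2^{-Js}B+O\big(h_0^{s(k+1)}\big).$$
By (15), the remainder is $O(1/B)$ times the leading term. Moreover, $h_0^{sk}2^{-Js}=(m\lambda^kB)^{-\rho}$. For large $N_k$,
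$$\operatorname{sep}(\nu)\ge c(m\lambda^k)^{-\rho}B^{1-\rho}\asymp n^{-\rho}\Big(\frac{\log^{1+1/s}N_k}{\lambda}\Big)^{(k-1)\rho}\ge c\,r_k .$$
Finally, $r_k\ge N_k^{-\rho}$ and $\rho<1/2$. So (14) and $m\ge m_*$ give the second condition in (11), and Lemma B.2 applies. ∎

**Proof of Theorem 3.1.** The upper bounds are in Section B.2, and $\mathcal R\ge\mathcal R^\circ\ge cn^{-\rho}$ by Proposition B.3(i). The lower bound in (b) is Proposition B.3(iii).

For (a), Proposition B.3(iii) gives $\mathcal R^\circ\ge c\,r_2$. Suppose $m_n(\log n)^{1+1/s}/n\to\infty$ along a subsequence. Then $n^\rho r_2\to\infty$ along it. This is immediate when $m_n>n^{3/2}$, and otherwise it follows from $\log N_2\asymp\log n$.

For (c), if $\limsup\log m_n/\log n>1$, then $N_k\le1$ along a subsequence for some fixed $k$. Apply Proposition B.3(ii). ∎

**Proof of Corollary 3.2.** Here $N_4\to\infty$, so $r_4\to0$ and the stated rule is consistently estimable. Every other outcome-free rule has order at least five, by Theorem 2.2. Since $N_5\le1$, Proposition B.3(ii) applies to it. ∎

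### B.4 Inference

**Proof of Theorem 3.3.** Let $H=\Psi-\beta_\Omega\Omega$, so that $\bar H=0$. Define $\zeta_i$ like $\hat\zeta_i$, with $\beta_\Omega$ in place of $\hat\beta$. Let $\mathbb E_*$ and $\operatorname{Var}_*$ condition on the labels and the pilot units, and work on $\mathcal E$.

By Section B.2, the terms of degree at least two, the Taylor remainder and the estimated shares contribute an error $O_p(n^{-\rho})$. The new linear term has bias $O(h^s)$. Hence
$$\hat\Psi-\beta_\Omega\hat\Omega=\sum_i(\zeta_i-\mathbb E_*\zeta_i)+O_p(n^{-\rho}+h^s),$$
and the last term is $o_p((nh)^{-1/2})$. The same decomposition gives $\hat\Omega-\bar\Omega\to_p0$ and $\hat\Psi-\bar\Psi\to_p0$. The truncations in $\hat\beta$ are thus inactive with probability tending to one.

Since $1/n\le\hat\pi_j/(n_j-T)\le2/n$, (5) gives
$$|\zeta_i|\le \frac C{nh},\qquad|\mathbb E_*\zeta_i|\le \frac Cn,\qquad v_n:=\sum_i\operatorname{Var}_*\zeta_i\le \frac C{nh}.$$

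For an outcome-free rule, $H$ does not depend on the coordinate $f^+\mu_{XY}^+$. Its derivative in the coordinate $f^+\mu_Y^+$ is $\Omega/(f^+\delta_X)$ in the interior of $\Theta$. By continuity, this derivative is at least $\Omega$ in absolute value on all of $\Theta$. Condition further on $(X_i,Z_i)$. The lower bound on the variance of $Y_i$, together with $f(z\mid j)\ge\underline f/2$ near $0$, gives
$$v_n\ge\frac c{nh}\sum_j\hat\pi_j\Omega(\tilde\theta_j)^2\ge\frac c{nh}\big(\tau-o_p(1)\big)^2.$$
The $\zeta_i$ are conditionally independent, and their bound $C/(nh)$ is $o_p(\sqrt{v_n})$. Lindeberg's theorem yields $v_n^{-1/2}\sum_i(\zeta_i-\mathbb E_*\zeta_i)\to_dN(0,1)$.

Finally, $\mathbb E_*\sum_i\zeta_i^2=v_n+O(1/n)$ and $\operatorname{Var}_*\sum_i\zeta_i^2\le C(nh)^{-3}$. Also $\sum_i(\hat\zeta_i-\zeta_i)^2=(\hat\beta-\beta_\Omega)^2O_p(1/(nh))$. Thus $\sum_i\hat\zeta_i^2/v_n\to_p1$, and Slutsky's lemma completes the proof. ∎

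## References

Boot, T. and Nibbering, D. (2024). Inference on LATEs with covariates. arXiv:2402.12607.

Caetano, C., Caetano, G., and Escanciano, J. C. (2026). Identification and estimation in fuzzy regression discontinuity designs with covariates. arXiv:2602.01417.

Cai, T. T. and Yuan, M. (2010). Nonparametric covariance function estimation for functional and longitudinal data. Technical report.

Calonico, S., Cattaneo, M. D., Farrell, M. H., and Titiunik, R. (2019). Regression discontinuity designs using covariates. *Review of Economics and Statistics*, 101.

Davezies, L., D'Haultfœuille, X., and Laage, L. (2021). Identification and estimation of average causal effects in fixed effects logit models. arXiv:2105.00879.

Frölich, M. and Huber, M. (2019). Including covariates in the regression discontinuity design. *Journal of Business & Economic Statistics*, 37.

Hahn, J., Todd, P., and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica*, 69.

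Haji-Ali, A.-L., Nobile, F., and Tempone, R. (2016). Multi-index Monte Carlo: when sparsity meets sampling. *Numerische Mathematik*, 132.

Halmos, P. R. (1946). The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, 11.

Kolesár, M. (2013). Estimation in an instrumental variables model with treatment effect heterogeneity. Working paper.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

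Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 148.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
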